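# Tracking a Reversible Walk on a Floor Plan

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks whether an object can be located in a large building by binary sensors that are barely better than chance. We consider $N$ sensors in a planar floor plan with at most $r$ sensors around any room. The object performs a stationary reversible walk whose stationary probabilities are at most $\rho/N$. Sensor errors are independent with known rates, and $s>0$ measures the quality of the worst sensor. We give a distributed algorithm which, after a time logarithmic in $N$, names the exact position of the object an expected fraction at least $\exp(-Cr\rho/s)$ of the time, where $C$ is an absolute constant. The algorithm uses neither sensor coordinates nor the transition probabilities of the object. When the transition probabilities are known, we show that the forward algorithm is within a distance independent of $N$ from the object, with probability as close to one as desired. For $\rho=2$ and weak identical sensors, the order $r/s$ of the exponent is optimal. Neither planarity nor the bound on the stationary probabilities can be dropped.**

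## I. Introduction

A network of cheap sensors produces false detections at a rate proportional to its size, while a moving object produces at most one true detection at a time. In a large network, a single round of readings therefore says almost nothing about where the object is. A tracker has to collect evidence along possible tracks, and it is not clear that evidence accumulates faster than the tracks multiply.

Oh and Sastry [1] formulated indoor tracking with binary sensors as estimation on the *passage connectivity graph*, which joins two sensors if an object can move directly between them. They derived a distributed Viterbi algorithm and, in the presence of false detections, compared the likelihood of its output with that of the most probable track. This comparison does not say whether any estimate is near the object. We ask the following question. Can the layout of a building make tracking impossible with poor sensors, or does the fact that the graph comes from a floor plan already guarantee an accuracy independent of its size?

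For general graphs, Agaskar and Lu [2] bound the error exponent for detecting a walk in Gaussian noise. Their bound is independent of the network size only when the signal-to-noise ratio exceeds twice the entropy rate of the walk. Kim and Lamacraft [3] relate tracking to directed polymers and study the line and the tree. McCulloch and Nahum [4] argue, by renormalization and simulation, that Bayesian tracking with binary sensors always succeeds on the square grid and has a threshold in three dimensions. The rigorous counterpart on the square grid is the localization of the polymer at all temperatures [5], [6], [7]. On other graphs, Cosco, Seroussi and Zeitouni [8] prove localization under heat kernel bounds of spectral dimension below two, and they note that dimension two is not covered. These results need a lattice or uniform heat kernel estimates. A floor plan may have neither, and may even have exponential volume growth.

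In this paper, we show that planarity is enough for every reversible motion that is spread evenly over the building. Sensors of any quality then give an accuracy independent of the number of sensors, and a grid of rooms is the hardest case up to a constant in the exponent. One algorithm works for all such motions, so no transition probabilities have to be learned. To our knowledge, no guarantee of this kind was known for general planar graphs of bounded degree, even for the simple random walk.

The proofs draw on several earlier ideas. The geometric step is a variant of the quadratic conformal growth of planar graphs [9], [10], which we prove directly with the smallest-disk argument of Har-Peled [11]. Multilinear statistics were used for the two-dimensional polymer in [5], [6]. Renewal estimates involving the entropy of a walk appear in [12]. Bounding a growth rate from below by subharmonicity goes back to Herman [13].

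Section II states the model, and Section III gives the geometric estimate. Section IV presents the algorithm and its accuracy. Section V bounds the tracking error when the motion model is known, and Section VI gives the limits of tracking. Longer proofs are collected in the Appendix.

## II. Problem Formulation

Let $G=(V,E)$ be a connected passage connectivity graph on $N\ge2$ sensors, with a loop at each vertex. We write $\mathrm{dist}$ for its graph distance. Removing the sensing regions from a one-story building leaves connected pieces of free space, which we call rooms. An object moves directly between two sensors by crossing a room that both of them border.

*Definition 1:* A *floor plan* for $G$ is a planar bipartite graph $F$ on $V\cup\mathcal R$ such that any two distinct sensors adjacent in $G$ have a common neighbor in $\mathcal R$. The elements of $\mathcal R$ are the *rooms*. The *width* $r\ge2$ is the largest number of sensors adjacent to a room.

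The graph $G$ need not be planar, since the sensors around a room may form a clique. Graphs arising in this way are subgraphs of map graphs [14]. Every planar graph has a floor plan of width 2, obtained by placing a room on each edge.

The position $X_t\in V$ of the object is a stationary Markov chain with transition matrix $P=[p_{ij}]$ and stationary distribution $\mu$. We assume $p_{ij}=0$ unless $(i,j)\in E$.

*Definition 2:* The motion is *reversible* if $\mu_ip_{ij}=\mu_jp_{ji}$ for all $i,j$. It is *$\rho$-balanced* if $\mu_i\le\rho/N$ for all $i$.

Every symmetric $P$ gives a 1-balanced reversible motion. The simple random walk on a connected graph of maximum degree $d$ is reversible and $d$-balanced.

At each time $t\ge1$, sensor $i$ reports $Y_t^i\in\{0,1\}$. Given the whole track $X$, the reports are independent, and $Y_t^i=1$ with probability $\eta_i$ if $X_t=i$ and with probability $\xi_i$ otherwise. The rates $0<\xi_i<\eta_i<1$ are known and may differ between sensors. We measure their quality by

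$$s=\min_i\frac{(\eta_i-\xi_i)^2}{\eta_i}\in(0,1).$$

A *tracker* produces a possibly randomized estimate $\hat X_t$ from the reports up to time $t$. It is not told the initial position. Its *accuracy* over the horizon $T$ is

$$\mathrm{Acc}_T=\frac1T\sum_{t=1}^T\Pr(\hat X_t=X_t).$$

Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

## III. Candidate Sets

After $k$ steps, the object may be at any of exponentially many sensors. We first show that a list of order $r\rho k$ sensors usually contains it, and that the list can be prepared without knowing the motion.

*Theorem 1 (Candidate Sets):* Let $F$ be a floor plan of width $r$. For each integer $M\ge2$ there are sets $S_M(i)\subseteq V$, depending only on $F$ and $M$, such that $i\in S_M(i)$ and $|S_M(i)|\le9M$ for all $i$, and such that every $\rho$-balanced reversible motion satisfies

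$$\Pr\big(X_k\notin S_M(X_0)\big)\le\frac{432\,r\rho k}{M}\qquad\text{for all }k\ge1. \tag{1}$$

We combine these lists into a prediction of the position $k$ steps ahead. Let $b=\lceil432r\rho\rceil$, and define the stochastic matrix $K_k$ by

$$K_k(i,\cdot)=\sum_{n\ge0}2^{-n-1}\,\mathrm{Unif}\{j\in S_{2^nbk}(i):\mathrm{dist}(i,j)\le k\}.$$

Let $J_{u,k}$ be the least $n\ge0$ with $X_{u+k}\in S_{2^nbk}(X_u)$. By Theorem 1,

$$K_k(X_u,X_{u+k})\ge\frac{4^{-J_{u,k}}}{18bk},\qquad \Pr(J_{u,k}>n)\le2^{-n},\qquad \mathbb EJ_{u,k}\le2. \tag{2}$$

*Corollary 1:* For a $\rho$-balanced reversible motion on a floor plan of width $r$, the conditional entropy satisfies $H(X_k\mid X_0)\le\log(r\rho k)+12$.

*Proof:* Entropy is at most cross-entropy, so $H(X_k\mid X_0)\le-\mathbb E\log K_k(X_0,X_k)$. By (2), this is at most $\log(288bk)$, and $b\le433r\rho$. □

On the square grid, this entropy is $\log k+O(1)$. The bound is also exactly at the limit of what our method can use, since the method rests on the divergence of $\sum_k1/k$.

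## IV. Distributed Tracking Algorithm

The algorithm sums over chains of space-time points separated by gaps of at most $L$ steps. Predicting the next point after a gap $k$ costs $\log k+O(1)$ nats. If gaps are chosen with probability proportional to $1/k$, the freedom to choose the gap repays this cost with about $\log\log L$ to spare. For large $L$, this surplus compensates for any weakness of the sensors.

The difficulty is that noise could cancel the contribution of the true track. We control this by turning the reports into complex numbers.

### A. Encoding

*Lemma 1:* Using private randomness, sensor $i$ can convert a report into a bounded complex random variable $\zeta$ with the following properties. If the object is absent, then $\mathbb E\zeta=0$. If it is present, then $\mathbb E\zeta=m_i:=(\eta_i-\xi_i)/\sqrt{28\eta_i}$. In both cases, $\mathbb E|\zeta|^2\le1$ and

$$\mathbb E\log|A+B\zeta|\ge\log|A+B\,\mathbb E\zeta|\qquad\text{for all }A,B\in\mathbb C. \tag{3}$$

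We write $\zeta_t^i$ for the encoding of $Y_t^i$, made with fresh randomness each time. With $m=\sqrt{s/28}$, we have $m\le m_i<1/2$.

### B. Tracking

Set

$$L=\lceil e^{22000\,b/s}\rceil,\qquad h=\sum_{k=1}^L\frac1k,\qquad \nu_k=\frac1{kh}\quad(1\le k\le L).$$

Each node $i$ performs the following steps at time $t=1,2,\ldots$

1) If $t=1$, set $B_1(i)=1$. If $t>1$, compute
$$B_t(i)=\sum_{k=1}^{\min(L,t-1)}\sum_j\sqrt{\nu_kK_k(j,i)}\;\zeta_{t-k}^j\,B_{t-k}(j). \tag{4}$$
2) Encode $Y_t^i$ as $\zeta_t^i$.
3) Send $\zeta_t^iB_t(i)$ to the nodes within distance $L$, at one hop per time step.

When a position is requested, the network returns $\hat X_t=i$ with probability proportional to $|B_t(i)|^2$. If all these values vanish, it returns any node.

*Theorem 2 (Unknown Motion):* Let $F$ be a floor plan of width $r$. For every $\rho$-balanced reversible motion and every $T\ge2L\,(1+\log(28N/s))$, the algorithm above satisfies

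$$\mathrm{Acc}_T\ge\frac1{4L^2}\ge\exp\left(-\frac{Cr\rho}{s}\right).$$

In particular, the simple random walk on any connected planar graph of maximum degree $d$ is tracked with accuracy at least $\exp(-Cd/s)$.

### C. Discussion

The coefficients in (4) are computed once from $F$, $\rho$ and $s$. They involve no physical coordinates and no transition probabilities. Since $K_k(j,i)=0$ when $\mathrm{dist}(i,j)>k$, each message arrives before it is needed.

If the degree of $G$ is bounded, the number of values that a node stores and sends per step is bounded independently of $N$ and $T$. Only a position request needs a network-wide comparison. Each node draws an exponential variable of rate $|B_t(i)|^2$, and the smallest one wins.

The constants are far too large for practical use, and we have not tried to optimize them. Section VI shows that the exponential dependence on $r/s$ is unavoidable.

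## V. Tracking Error with a Known Motion Model

Theorem 2 counts exact hits and says nothing about the remaining times. When $P$ is known, we can bound the error at every sufficiently late time.

With false detections, the likelihood of a round of reports involves all sensors. As usual [2], we divide it by its value when no object is present. What remains is the local factor $\ell_i(Y_t^i)$, where $\ell_i(1)=\eta_i/\xi_i$ and $\ell_i(0)=(1-\eta_i)/(1-\xi_i)$. The posterior distribution of $X_t$ is therefore proportional to

$$\alpha_t(i)=\ell_i(Y_t^i)\sum_j\alpha_{t-1}(j)\,p_{ji},\qquad\alpha_0=\mu. \tag{5}$$

This forward recursion needs only messages between neighbors, as does the algorithm of [1]. Let $\beta=\max_i\log(\ell_i(1)/\ell_i(0))$.

*Theorem 3 (Known Motion):* For every $\epsilon\in(0,1)$ there is a number $R$, depending only on $\epsilon$, $r\rho$, $s$ and $\beta$, with the following property. For every $\rho$-balanced reversible motion on a floor plan of width $r$, if $\hat X_t$ is drawn with probability proportional to $\alpha_t$, then

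$$\Pr\big(\mathrm{dist}(\hat X_t,X_t)>R\big)\le\epsilon\qquad\text{for all }t\ge R(1+\log N).$$

## VI. Limits of Tracking

In this section, all sensors have the same rates $\eta$ and $\xi$, with $\xi\le1/2$ and $\eta\le2\xi$. The *best accuracy* is the supremum of $\limsup_T\mathrm{Acc}_T$ over all trackers, including centralized ones that know $P$. We consider three families of networks, each with a reversible motion.

1) *Grid of rooms.* Let $r$ be a multiple of 4. Take a square array of square rooms with $r/4$ doors in each wall and a sensor in each door. At each step the object chooses a uniform room adjacent to its door, and then a uniform door of that room. The width is $r$, and the motion is 2-balanced.
2) *Cubic grid.* The object performs the simple random walk on a cube in $\mathbb Z^3$. The motion is 2-balanced, but the graph is not planar.
3) *Binary tree.* On a complete binary tree, the object moves to the parent with probability $1/2$ and to each child with probability $1/4$, and is reflected at the root and the leaves. The width is 2, but $\rho$ is unbounded.

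*Theorem 4:* There are absolute constants $c,s_0>0$ such that the following holds for such sensors with $s\le s_0$. For all sufficiently large grids of rooms, the best accuracy is at most $\exp(-cr/s)$. For the cubic grid and the binary tree, the best accuracy tends to zero as $N\to\infty$.

The statement for the cubic grid is the familiar weak disorder phase, and a similar biased tree is studied in [8]. We include them to show that both assumptions are needed.

Theorems 2 and 4 together determine the worst case. Over all floor plans of width $r$ (a multiple of 4) and all 2-balanced reversible motions, the infimum of the best accuracy is $\exp(-\Theta(r/s))$ for these sensors.

## VII. Conclusion

We have shown that, for a balanced reversible motion, no planar layout of bounded width can defeat a network of poor binary sensors. The accuracy is bounded below independently of the size of the building, and one distributed algorithm attains the optimal order of the worst-case exponent in $r$ and $s$ without knowing the transition probabilities. We have not determined the optimal dependence on $\rho$, and our results do not cover non-reversible motion, such as one-way traffic.

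## Appendix

### A. Proof of Theorem 1

By Koebe's theorem [15], there are closed disks $D_w$, $w\in V\cup\mathcal R$, with disjoint interiors, such that disks adjacent in $F$ are tangent. Let $a_w$ be the radius of $D_w$. We identify each sensor with the center of its disk.

While at least $M$ sensors remain, take a smallest closed disk containing at least $M$ remaining sensors, and remove $M$ of the sensors in it. If the disk used at step $l$ has center $c_l$ and radius $a$, define

$$\phi_l(z)=\min\{1,\ (2-|z-c_l|/a)^+\}.$$

There are at most $N/M$ steps. Let

$$S_M(i)=\{j\in V:|\phi_l(j)-\phi_l(i)|<1/2\text{ for all }l\}.$$

*Size.* If no member of $S_M(i)$ is ever removed, then $|S_M(i)|<M$. Otherwise, let $l$ be the first step at which a member $j$ is removed. Then $\phi_l(j)=1$, so $\phi_l>0$ on all of $S_M(i)$. Hence $S_M(i)$ consists of sensors that remain at the start of step $l$ and lie in the square of side $4a$ centered at $c_l$.

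Cut this square into nine squares of side $4a/3$. Each lies in a disk of radius $2\sqrt2a/3<a$, so by minimality each contains fewer than $M$ remaining sensors. Thus $|S_M(i)|\le9M$.

*Escape probability.* Fix $\phi=\phi_l$, and let $o_w$ be its oscillation on $D_w$. Since $\phi$ is $1/a$-Lipschitz with values in $[0,1]$, we have $o_w\le(2/a)\min(a_w,a/2)$.

If $o_w>0$, then $D_w$ has a point within $2a$ of $c_l$. It therefore contains a disk of radius $\min(a_w,a/2)$ lying within $3a$ of $c_l$. These smaller disks have disjoint interiors, so comparing areas gives $\sum_wo_w^2\le36$.

For each pair of distinct adjacent sensors $i,j$, fix a common room $w$. Tangency gives $|\phi(i)-\phi(j)|\le o_i+o_w+o_j$. A step of the object uses a given room with probability at most $r\rho/N$. Hence

$$\mathbb E(\phi(X_1)-\phi(X_0))^2\le\frac{3\rho}{N}\Big(2\sum_{i\in V}o_i^2+r\sum_{w\in\mathcal R}o_w^2\Big)\le\frac{108\,r\rho}{N}.$$

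By reversibility, $P$ is self-adjoint on $L^2(\mu)$ with spectrum in $[-1,1]$, where $1-x^k\le k(1-x)$. Therefore

$$\mathbb E(\phi(X_k)-\phi(X_0))^2=2\langle\phi,(I-P^k)\phi\rangle_\mu\le k\,\mathbb E(\phi(X_1)-\phi(X_0))^2.$$

Markov's inequality and a union bound over $l$ bound the left side of (1) by $4\cdot(N/M)\cdot108r\rho k/N$. □

### B. Proof of Lemma 1

We drop the index $i$ and put

$$a=\frac{\eta-\xi}2,\qquad\delta=\frac{\eta-\xi}{1-\xi},\qquad g=\min(1,3\eta).$$

Then $2a\le\delta\le\eta\le g$ and $a<1/2$. Let $U$ be the uniform law on the unit circle, and let $P_a(w)=(1-a^2)/|w-a|^2$ be the Poisson kernel. On the circle, $-2a\le P_a-1\le2a/(1-a)$. Hence

$$f=1+(P_a-1)/\delta$$

is a probability density with respect to $U$, and $f\le1+(1-\xi)/(1-a)\le3$. Since $\xi\le1-a$, we also have $\xi f\le1$. Thus $\xi f\le g$.

Let $\lambda_0$ be the rotation-invariant law on the closed unit disk with

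$$\lambda_0(|w|>u)=\frac{g}{g+(1-g)u},\qquad0\le u<1.$$

It puts mass $g$ on the unit circle, so $\lambda_0\ge\xi fU$.

On report 1, the sensor draws $w$ from $fU$. On report 0, it draws $w$ from $(\lambda_0-\xi fU)/(1-\xi)$. The law of $w$ is then $\lambda_0$ when the object is absent. When the object is present, it is

$$\lambda_1=(1-\delta)\lambda_0+\delta fU=(1-\delta)\lambda_0+(\delta-1+P_a)U.$$

The means of $\lambda_0$ and $\lambda_1$ are $0$ and $a$. Their second moments are at most

$$\int_0^1\frac{2ug}{g+(1-g)u}\,du\le2g\le6\eta\qquad\text{and}\qquad6\eta+\delta\le7\eta.$$

We take $\zeta=w/\sqrt{7\eta}$, which has the required moments.

Let $\Psi_j(z)=\int\log|z-w|\,d\lambda_j(w)$. To prove (3), it suffices to show that $\Psi_0(z)\ge\log|z|$ and $\Psi_1(z)\ge\log|z-a|$. Put $u=|z|$. By rotation invariance, $\Psi_0(z)=\int\log\max(u,|w|)\,d\lambda_0$, which gives the first inequality. Differentiating in $u$ shows that $\Psi_0(z)=\log(g+(1-g)u)$ for $u\le1$, while $\Psi_0(z)=\log u$ for $u\ge1$.

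By the Poisson formula, $\int\log|z-w|P_a(w)\,dU$ equals $\log|z-a|$ for $u\ge1$ and $\log|1-az|$ for $u\le1$. For $u\ge1$, it follows that $\Psi_1(z)=\log|z-a|$. For $u\le1$, we have $\Psi_0\le0$, so

$$\Psi_1(z)=(1-\delta)\Psi_0(z)+\log|1-az|\ge\Psi_0(z)+\log|1-az|.$$

The second inequality now follows from

$$\frac{|z-a|}{|1-az|}\le\frac{u+a}{1+au}=1-\frac{(1-u)(1-a)}{1+au}\le1-(1-u)(1-2a)\le g+(1-g)u.\qquad\square$$

### C. Proof of Theorem 2

We begin with a lemma that is also used for Theorem 3. It holds for any $L\ge1$, with $h$ and $\nu_k$ defined from $L$ as in Section IV-B. Put

$$\bar\nu(u)=\sum_{k>u}\nu_k,\qquad\Lambda=\log\frac{m^2h}{18b}.$$

Let $T\ge L$, and let $\gamma$ be a probability distribution on $\{1,\ldots,L\}\times V$. A *chain* is a sequence $(t_1,i_1),\ldots,(t_q,i_q)$ with $1\le t_1<\cdots<t_q\le T$ and gaps $k_j=t_{j+1}-t_j\le L$. Its weight is

$$\omega=\gamma(t_1,i_1)\prod_{j<q}\nu_{k_j}K_{k_j}(i_j,i_{j+1})\cdot\bar\nu(T-t_q).$$

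The weights sum to one. Indeed, they give the law of the part up to time $T$ of a random sequence that starts from $\gamma$, draws its gaps from $\nu$, and moves by $K_k$ across a gap $k$. In formal variables $z_t^i$, define

$$Z(z)=\sum_{\text{chains}}\sqrt\omega\,\prod_{j=1}^qz_{t_j}^{i_j}.$$

Write $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial, so that $\|Z\|=1$.

*Lemma 2:* Let $\tau$ be a renewal process, independent of $X$, with gap law $\nu$ and with first point $\tau_1$ having any law on $\{1,\ldots,L\}$. Then

$$\mathbb E\big[\log|Z(\zeta)|^2\mid X\big]\ge\mathbb E_\tau\Big[\log\big(m^2\gamma(\tau_1,X_{\tau_1})\big)+\sum_{(u,u+k)}\big(\Lambda-J_{u,k}\log4\big)\Big], \tag{6}$$

where the sum is over pairs of consecutive points of $\tau$ in $[1,T]$.

*Proof:* Given $X$, the variables $\zeta_t^i$ are independent and bounded, and $Z$ is affine in each of them. Applying (3) to one variable at a time gives

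$$\mathbb E[\log|Z(\zeta)|\mid X]\ge\log Z\big(\mathbb E[\zeta\mid X]\big).$$

Only chains lying on the track $X$ contribute to the right side. Such a chain is determined by its set of times $I=\{t_1,\ldots,t_q\}$, and it contributes at least $m^q\sqrt{\omega(I)}$, where $\omega(I)$ is its weight.

The probability that $\tau\cap[1,T]=I$ is

$$\pi(I)=\Pr(\tau_1=t_1)\prod_{j<q}\nu_{k_j}\cdot\bar\nu(T-t_q).$$

By Jensen's inequality,

$$2\log\sum_Im^q\sqrt{\omega(I)}\ge\sum_I\pi(I)\log\frac{m^{2q}\omega(I)}{\pi(I)^2}.$$

Since $\Pr(\tau_1=t_1)$ and $\bar\nu(T-t_q)$ are at most one, the last ratio is at least

$$m^2\gamma(t_1,X_{t_1})\prod_{j<q}\frac{m^2K_{k_j}(X_{t_j},X_{t_{j+1}})}{\nu_{k_j}}.$$

Substituting $\nu_k=1/(kh)$ and using (2) gives (6). □

We now prove Theorem 2. Our choice of $L$ gives $h\ge22000b/s$, so $\Lambda\ge\log(22000/504)\ge1+2\log4$. Take $\gamma$ uniform on $\{1\}\times V$, and take $\tau_1=1$. The sum in (6) has at least $T/L-1$ terms, and by (2) each has expectation at least 1 over $X$. Hence

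$$\mathbb E\log|Z(\zeta)|^2\ge\frac TL-1-\log\frac{28N}{s}\ge\frac T{2L}. \tag{7}$$

We next show that such growth forces the algorithm to find the object. Let $Z_t$ be the polynomial obtained from $Z$ by substituting $\zeta$ for the variables at times up to $t$, and let $\Phi_t=\|Z_t\|^2$. Then $\Phi_0=1$ and $\Phi_T=|Z(\zeta)|^2$. By (7), all $\Phi_t$ are almost surely positive.

A chain has at most one point at time $t$, so

$$Z_{t-1}=A+\sum_iz_t^iA_i,\qquad\Phi_{t-1}=\|A\|^2+\sum_i\|A_i\|^2,$$

where $A$ and $A_i$ are polynomials in the later variables. Split each chain through $(t,i)$ at that point. By (4), the initial parts sum to $N^{-1/2}B_t(i)$. The final parts form a polynomial of norm one, since their weights are again probabilities that sum to one. Thus $\|A_i\|^2=|B_t(i)|^2/N$.

Put $\sigma_t(i)=\|A_i\|^2/\Phi_{t-1}$. Since $\sum_j\|A_j\|^2\le\Phi_{t-1}$, the algorithm returns $i$ with conditional probability at least $\sigma_t(i)$.

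Now condition on $X$ and on all encodings before time $t$, and let $x=X_t$. The variables $\zeta_t^i$ are independent, have second moments at most one, and have mean zero for $i\ne x$. The conditional expectation of $\Phi_t=\|A+\sum_i\zeta_t^iA_i\|^2$ is therefore at most

$$\Phi_{t-1}+2m_x\|A\|\,\|A_x\|\le\Phi_{t-1}\big(1+\sqrt{\sigma_t(x)}\big).$$

By Jensen's inequality, $\mathbb E\log\Phi_t\le\mathbb E\log\Phi_{t-1}+\mathbb E\sqrt{\sigma_t(X_t)}$. Summing over $t$, and using (7) and the Cauchy–Schwarz inequality,

$$\frac1{2L}\le\frac1T\sum_{t=1}^T\mathbb E\sqrt{\sigma_t(X_t)}\le\sqrt{\mathrm{Acc}_T}.$$

Finally, $4L^2\le\exp(Cr\rho/s)$ because $b\le433r\rho$ and $r\rho/s\ge2$. □

### D. Proof of Theorem 3

We use two standard results.

- *Maximal ergodic inequality* [16]. If $f_1,f_2,\ldots$ is a stationary nonnegative sequence, then $\Pr(\sup_nn^{-1}\sum_{u\le n}f_u>x)\le\mathbb Ef_1/x$.
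- *Talagrand's inequality* [17]. If $f$ is convex and $\kappa$-Lipschitz for the Euclidean norm on $[0,1]^d$, and its arguments are independent, then $\Pr(|f-\mathbb Ef|\ge x)\le Ce^{-cx^2/\kappa^2}$.

Extend $X$ to all integer times and fix $t$. For $1\le n\le t$, let

$$W_n=\sum_{x_{t-n+1},\ldots,x_t}\ \prod_{u=t-n+1}^tp_{x_{u-1}x_u}\,\ell_{x_u}(Y_u^{x_u}),\qquad x_{t-n}=X_{t-n}.$$

Given $X_{t-n}$, this is the density of the reports in the window $(t-n,t]$ with respect to their law $Q$ when no object is present.

*Step 1: $W_n$ grows exponentially.* For this proof, choose $L$ so that $\Lambda\ge4+(2/\epsilon)\log4$. Let $\theta=h/L$, the reciprocal of the mean gap. For $n\ge L$, let $Z^{(n)}$ be the polynomial of Appendix C for the window $(t-n,t]$, with $\gamma(k,i)=K_k(X_{t-n},i)/L$. Put

$$\Gamma_n=\mathbb E[\log|Z^{(n)}(\zeta)|^2\mid X].$$

Apply Lemma 2 with the stationary renewal process, for which $\Pr(\tau_1=k)=\theta\bar\nu(k-1)$. Times $u$ and $u+k$ are then consecutive points of $\tau$ with probability $\theta\nu_k$. Writing $\bar J_u=\sum_k\nu_kJ_{u,k}$ and using (2) for the first point, we get

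$$\Gamma_n\ge\theta(n-L)\Lambda-\log\frac{18bL^2}{m^2}-\Big(\max_{k\le L}J_{t-n,k}+\theta\sum_{u=t-n}^{t-1}\bar J_u\Big)\log4.$$

By the maximal inequality, with probability at least $1-\epsilon$ we have $\sum_{u=t-n}^{t-1}\bar J_u\le2n/\epsilon$ for all $n$ simultaneously. For each $n$, we also consider three exceptional events.

1) The event $\max_{k\le L}J_{t-n,k}\log4>\theta n$. By (2), it has probability at most $2L\,2^{-\theta n/\log4}$.

2) The event $\mathbb E[\log W_n\mid X]<\Gamma_n-\theta n$. The encodings are generated from the reports in the same way with or without an object, so $W_n$ is also the density of the reports and encodings together. Under $Q$, distinct monomials in $\zeta$ are orthogonal and have second moments at most one. Hence
$$\mathbb E\big[|Z^{(n)}(\zeta)|^2/W_n\mid X_{t-n}\big]=\mathbb E_Q|Z^{(n)}(\zeta)|^2\le1.$$
Jensen's inequality gives $\mathbb E\exp(\Gamma_n-\mathbb E[\log W_n\mid X])\le1$, so the event has probability at most $e^{-\theta n}$.

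3) The event $\log W_n<\mathbb E[\log W_n\mid X]-\theta n/2$. Given $X$, the function $\log W_n$ is the logarithm of a sum of exponentials of affine functions of the independent reports. Each affine function has gradient of norm at most $\beta\sqrt n$. Thus $\log W_n$ is convex and $\beta\sqrt n$-Lipschitz, and the event has probability at most $Ce^{-c\theta^2n/\beta^2}$.

When the maximal bound holds and none of these events occurs,

$$\log W_n\ge\tfrac32\theta n-\theta L\Lambda-\log(18bL^2/m^2).$$

The three probabilities are summable in $n$. So there is $n_0$, depending only on $\epsilon,r\rho,s,\beta$, such that the event

$$\mathcal G=\{W_n\ge e^{\theta n}\text{ for all }n_0\le n\le t\}$$

has probability at least $1-2\epsilon$. We enlarge $n_0$ so that $\sum_{n\ge n_0}e^{-\theta n}\le\epsilon$.

*Step 2: a posterior track has met the object recently.* Draw $X'_{0:t}$ from the posterior distribution of the track, so that $X'_t$ can serve as $\hat X_t$. Let $U_n$ be the part of the sum $W_n$ coming from paths that avoid $X$ throughout $(t-n,t]$. Away from $X$, the factors $\ell$ are independent with mean one, so $\mathbb E[U_n\mid X]\le1$.

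Given $X$ and the reports, the probability that $X'$ last meets $X$ at time $t-n$ is

$$\frac{\alpha_{t-n}(X_{t-n})\,U_n}{\sum_i\alpha_t(i)}\le\frac{U_n}{W_n}.$$

For $n\ge n_0$, the probability that this happens and $\mathcal G$ holds is thus at most $e^{-\theta n}$.

Similarly, the conditional probability that $X'$ never meets $X$ in $[0,t]$ is at most $U/(\mu_{X_0}W_t)$. Here $U$ is the total weight in (5) of paths avoiding $X$, and $\mathbb E[U\mid X]\le1$. Since $\mathbb E[1/\mu_{X_0}]\le N$, this case contributes at most $Ne^{-\theta t}$ on $\mathcal G$, provided $t\ge n_0$.

A meeting within the last $n_0$ steps implies $\mathrm{dist}(X'_t,X_t)\le2n_0$. Therefore

$$\Pr\big(\mathrm{dist}(\hat X_t,X_t)>2n_0\big)\le3\epsilon+Ne^{-\theta t}\le4\epsilon$$

whenever $t\ge\max\{n_0,\theta^{-1}\log(N/\epsilon)\}$. Take $R=2n_0+\theta^{-1}(1+\log(1/\epsilon))$, and replace $\epsilon$ by $\epsilon/4$ throughout. □

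### E. Proof of Theorem 4

Let $\chi=\mathbb E_Q\ell^2-1=(\eta-\xi)^2/(\xi(1-\xi))$. The assumptions of Section VI give $s\le\chi\le4s$. The following is a standard second moment argument.

*Lemma 3:* Let $A\subseteq V$ and $n\ge1$. Suppose that $\sum_jP^k(i,j)^2\le c_k$ whenever $k\le n$ and $\mathrm{dist}(i,A)\le n$, and that $\chi\sum_{k\le n}c_k\le1/2$. Then for every tracker and every $t>n$,

$$\Pr(\hat X_t=X_t)\le1-\mu(A)+\sqrt{(1+1/\chi)/n}.$$

*Proof:* Fix $k\le n$, and reveal $X_{t-k}=x$ to the tracker. Earlier reports are then irrelevant. Suppose $x\in A$, and run (5) for $k$ steps from a unit mass at $x$, obtaining $\alpha$. The best probability of success is

$$\mathbb E_Q\max_j\alpha(j)\le\Big(\mathbb E_Q\sum_j\alpha(j)^2\Big)^{1/2}.$$

Take two independent walks from $x$, and let $I_u$ indicate that they meet at step $u$. Expanding the product and using the Markov property,

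$$\mathbb E_Q\sum_j\alpha(j)^2=(1+\chi)\,\mathbb E\Big[I_k\prod_{u=1}^{k-1}(1+\chi I_u)\Big]\le v_k,$$

where

$$v_k=(1+\chi)\sum_{q\ge1}\chi^{q-1}\sum_{k_1+\cdots+k_q=k}c_{k_1}\cdots c_{k_q}.$$

We have $\sum_{k\le n}v_k\le(1+\chi)\sum_{q\ge1}\chi^{q-1}(2\chi)^{-q}=1+1/\chi$. Choose the $k\le n$ that minimizes $v_k$. □

In each example, let $A$ be the set of sensors at distance more than $2n+1$ from the boundary. For the tree, the boundary consists of the root and the leaves, and all other levels have equal stationary mass. In all three cases, $\mu(A)\to1$ as $N\to\infty$ with $n$ fixed.

*Grid of rooms.* Away from the boundary, the successive rooms form a lazy random walk on $\mathbb Z^2$, and the object is at a uniform door of the latest room. Hence $P^k(i,j)\le C/(rk)$, and we may take $c_k=C/(rk)$.

For small enough $c$ and $s_0$, the condition of Lemma 3 holds with $n=\lceil e^{3cr/s}\rceil$. The best accuracy is then at most $\sqrt{2/s}\,e^{-3cr/(2s)}+o(1)$. After decreasing $s_0$, this is below $e^{-cr/s}$ for large $N$.

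*Cubic grid.* We may take $c_k=Ck^{-3/2}$, which is summable. For $s\le s_0$, Lemma 3 applies for every $n$. Let $N\to\infty$ and then $n\to\infty$.

*Binary tree.* It suffices to prove the same bound on $c_k$. Away from the boundary, the height of the object relative to its start is a simple random walk $\Sigma$ on $\mathbb Z$. Let $f(x)=\Pr(\Sigma_k=x)$. By reflection, the probability that its maximum is $a$ and its final value is $a-d$ equals $f(a+d)-f(a+d+2)$.

On this event, the object is uniform over the $2^d$ vertices $d$ levels below the $a$-th ancestor of its start. For fixed $d$, these sets are disjoint as $a$ varies. The triangle inequality over $d$ gives

$$\sum_jP^k(i,j)^2\le\Big(\sum_{d\ge0}2^{-d/2}\Big)^2\sum_x\big(f(x)-f(x+2)\big)^2.$$

The last sum equals

$$2\Pr(\Sigma_{2k}=0)-2\Pr(\Sigma_{2k}=2)=\frac{2\Pr(\Sigma_{2k}=0)}{k+1}\le Ck^{-3/2}.\qquad\square$$

## References

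[1] S. Oh and S. Sastry, "Tracking on a graph," in *Proc. of the Fourth International Conference on Information Processing in Sensor Networks*, 2005.

[2] A. Agaskar and Y. M. Lu, "Optimal detection of random walks on graphs: Performance analysis via statistical physics," arXiv:1504.06924, 2015.

[3] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," arXiv:2404.07263, 2024.

[4] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144, 2026.

[5] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Communications in Mathematical Physics*, vol. 294, 2010.

[6] Q. Berger and H. Lacoin, "The high-temperature behavior for the directed polymer in dimension 1+2," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 53, 2017.

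[7] Q. Berger and S. Nakajima, "Sharp behavior of the free energy for the two-dimensional directed polymer model," arXiv:2605.30707, 2026.

[8] C. Cosco, I. Seroussi, and O. Zeitouni, "Directed polymers on infinite graphs," arXiv:2010.09503, 2020.

[9] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geometric and Functional Analysis*, vol. 21, 2011.

[10] J. R. Lee, "Conformal growth rates and spectral geometry on distributional limits of graphs," arXiv:1701.01598, 2017.

[11] S. Har-Peled, "A simple proof of the existence of a planar separator," arXiv:1105.0103, 2011.

[12] M. Birkner, A. Greven, and F. den Hollander, "Collision local time of transient random walks and intermediate phases in interacting stochastic systems," *Electronic Journal of Probability*, vol. 16, 2011.

[13] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Commentarii Mathematici Helvetici*, vol. 58, 1983.

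[14] Z.-Z. Chen, M. Grigni, and C. H. Papadimitriou, "Map graphs," *Journal of the ACM*, vol. 49, 2002.

[15] P. Koebe, "Kontaktprobleme der konformen Abbildung," *Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl.*, vol. 88, 1936.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[17] M. Talagrand, "A new look at independence," *Annals of Probability*, vol. 24, 1996.
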